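# Discovering the unseen in multiple populations: how many periods are needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a budget of $N$ samples and $m$ unknown populations, how often must we stop and re-plan in order to find nearly as many distinct elements as someone who knows the populations? Raghunathan, Valiant and Zou showed that the yield of a given allocation can be predicted with an accuracy that does not depend on $m$. We determine how the difficulty of *finding* a good allocation depends on $m$. For arbitrary overlapping populations and $r$ sampling periods, the minimax number of discoveries lost per sample is of order
$$\min\Big\{1,\Big(\frac{\log m}{r\log\log N}\Big)^2\Big\}.$$
This holds for $(\log N)^{1+\beta}\le m\le N^{1/4}$, for any fixed $\beta>0$, down to losses that are a small negative power of $\log N$. An efficient design attains the rate. The quadratic decay is caused by overlap: for disjoint populations, the loss falls from $1-o(1)$ to $o(1)$ when $r$ is of order $\log m/\log\log N$.

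## 1. Introduction

Surveys that look for new species or new mutations are usually run in waves. Suppose a sequencing consortium can afford $N$ samples and can recruit from $m$ populations. It collects a first wave, looks at which populations still produce new variants, and plans the next wave. Each wave takes months to organize, so the consortium would like to use few of them. The planning is complicated by the fact that populations share variants. The value of sampling one population depends on which others are being sampled.

Raghunathan et al. (2017) formalized a two-period version of this setting. They used the first period to predict the number of new elements in the second, and proved that the accuracy of the prediction is independent of the number of populations. They also demonstrated, on four human ancestries, that optimizing an estimate of the yield improves a cohort design. Their theorem concerns an allocation that is given in advance and enlarges each sample by at most a logarithmic factor. The best allocation need not be of this kind. It may put most of the budget on a few populations that the first period barely touched. We therefore ask how many periods it takes to reach it.

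**Our contributions.** Let $\mathcal R(r,m,N)$ be the minimax shortfall of an $r$-period design, divided by $N$, and put
$$H=\frac{\log m}{\log\log N}.$$
We prove that there are universal constants $c,C>0$ such that, for each $\beta\in(0,1]$ and all sufficiently large $N$,
$$c\beta^2\min\{1,(H/r)^2\}\le \mathcal R(r,m,N)\le C\min\{1,(H/r)^2\}\tag{1}$$
whenever $(\log N)^{1+\beta}\le m\le N^{1/4}$ and $1\le r\le H(\log N)^{\beta/100}$. In particular, for fixed $\beta$ and small $\epsilon$, coming within $\epsilon N$ of the optimum takes
$$\Theta\Big(\frac{\log m}{\sqrt\epsilon\,\log\log N}\Big)$$
periods. The upper bound assumes nothing about the populations, and its design runs in polynomial time. The lower bound applies to every design. We also show that the factor $1/\sqrt\epsilon$ disappears when the supports are disjoint, while the factor $H$ remains.

## 2. Related works

Extrapolation of the number of distinct elements goes back to Good & Toulmin (1956). Orlitsky et al. (2016) and Valiant & Valiant (2016) showed that a sample of size $n$ can be extrapolated by a factor of order $\log n$. Raghunathan et al. (2017) extended the estimator of Orlitsky et al. to several populations. We use the same Poisson smoothing. Our indistinguishable populations are built by moment matching, as in Valiant & Valiant (2011) and Wu & Yang (2016).

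The closest guarantee for adaptive discovery is due to Bubeck et al. (2013). Their Good-UCB algorithm loses $O(\sqrt{mN\log N})$ discoveries. It re-plans after every sample, and its analysis requires disjoint supports. Battiston et al. (2018) and Camerlenghi et al. (2020) allow shared species and use Thompson sampling under a hierarchical prior, the latter in batches. We are not aware of a published bound on the number of batches that discovery requires. For bandits with fixed mean rewards, the effect of batching was studied by Perchet et al. (2016).

Rounds of adaptivity have also been studied for submodular maximization with a value oracle (Balkanski & Singer, 2018; Chekuri & Quanrud, 2019; Li et al., 2020). There, any point can be queried. Here, evaluating an allocation consumes the budget that is being allocated.

We borrow three devices from optimization. Multiplicative growth of promising coordinates comes from parallel packing algorithms (Luby & Nisan, 1993). The telescoping of weighted averages appears in Nesterov & Shikhman (2015) and Cutkosky (2019). Hard instances that reveal a chain one link at a time are classical (Nemirovski, 1994; Nesterov, 2004). The main new steps are the counting argument behind Lemma 4.4 and the realization of a chain by overlapping populations in which each link takes many periods to find.

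## 3. Definitions and examples

Let $D_1,\dots,D_m$ be discrete distributions on a common domain. We take the domain to be $\mathbb R$, so that labels can be drawn at random. Throughout, $\log N\le m\le N^{1/4}$, so $H\ge1$, and $N$ is sufficiently large. Logarithms are natural, $|u|$ is the $\ell_1$ norm, and inequalities between vectors are coordinatewise.

**Definition 3.1 (Multi-period design).** An *$r$-period design* chooses, at the start of each of $r$ periods, how many independent samples to draw from each population. The choice may depend on earlier periods and on private randomness. At most $N$ samples are drawn in total. The *yield* is the number of distinct elements among all of them.

**Definition 3.2 (Regret).** Let $\mathrm{OPT}$ be the largest expected yield of a design that knows $D_1,\dots,D_m$ and may use any number of periods. The *regret* of a design is $(\mathrm{OPT}-\mathbb E[\text{yield}])/N$. We write $\mathcal R(r,m,N)$ for the infimum over $r$-period designs of the supremum of the regret over $D_1,\dots,D_m$.

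For $b,u\in\mathbb R_{\ge0}^m$ define
$$F(b)=\sum_x\Big(1-e^{-\sum_j b_jD_j(x)}\Big),\qquad f(u)=\frac{F(Nu)}N,\qquad f^*=\max_{|u|=1}f(u).$$
The function $f$ is concave, and $0\le\partial_jf\le1$. The next lemma lets us judge a design by its final allocation alone.

**Lemma 3.3.** Let $b_j$ be the total number of samples that a design draws from population $j$. Its regret is within $3N^{-1/3}$ of $\mathbb E[f^*-f(b/N)]$.

The proof appears in Appendix A.

**Example 3.4.** Take a set of $N$ elements, and let each population be uniform on some half of it. Splitting the budget equally between two complementary halves gives $f=1-e^{-1}\approx0.63$. Splitting it between two halves that share $N/4$ elements gives $f\approx0.53$. The populations all have the same one-population histogram, and their value depends only on what they are combined with. Our lower bound chains many such pairs together.

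## 4. A multi-period design

**Extrapolation.** Fix the parameters
$$\eta=(\log N)^{-1/8},\quad \rho=\log\frac8\eta,\quad T=\frac{\log N}{50\rho},\quad Q=\lceil\sqrt{\log N}\rceil,\quad \Delta=\frac1{\lceil N^{1/3}\rceil},\quad \sigma=N^{-3/10}.$$
We work on the grid $G=\{u\in(\Delta\mathbb Z_{\ge0})^m:|u|\le3\}$ with the shifted function $\tilde f(u)=f(u+\sigma\mathbf 1)$. Note that $0\le\tilde f-f\le m\sigma\le N^{-1/20}$.

The design attaches the successive samples of each population to the arrivals of an independent unit-rate Poisson clock, which it simulates. For $u\in G$, pool the samples of each population $j$ that arrive by time $N(u_j+\sigma)/T$. Let $\phi_k(u)$ be the number of elements seen exactly $k$ times in the pool. With $Y\sim\mathrm{Poi}(\rho)$, define the linear estimator
$$\hat f(u)=\frac TN\sum_{k\ge1}\phi_k(u)\sum_{i=0}^{k-1}(1-T)^i\,\mathbb P(Y\ge i).$$
Evaluating an allocation in this way costs about a $1/T$ fraction of carrying it out.

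**The design.** We maintain a tentative allocation and a *cap* for each population. The caps record how far the data let us extrapolate. The budget constraint is replaced by a price $\theta$ and a quadratic penalty:
$$L_\theta(u)=\tilde f(u)-\theta(|u|-1)-(|u|-1)^2 .$$
Let $\hat L_\theta$ be the same expression with $\hat f$ in place of $\tilde f$.

> **Allocating the budget over $r=\tau+1$ periods.**
>
> Run the following in parallel for each $\theta\in\eta\mathbb Z\cap[0,1]$. The runs share their samples, but each has its own caps. Start with $u^0=0$ and $c_j=\Delta\lceil 1/(m\Delta)\rceil\in[1/m,2/m]$. In period $t=1,\dots,\tau$:
>
> 1. Extend the sample of each population $j$ to clock time $N(2c_j+\sigma)/T$.
> 2. Let $y^t$ be $\frac{t-1}{t+1}u^{t-1}$, rounded up to the grid.
> 3. Start at $y^t$ and stay in $\{u\in G:y^t\le u\le c\}$. While changing some coordinate by $\pm\Delta$ raises $\hat L_\theta$ by more than $\eta\Delta$, make that change. Call the result $u^t$.
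> 4. *Promote* every $j$ with $u^t_j=c_j$, by multiplying $c_j$ by $Q$.
>
> **Last period.** For each run with $|u^\tau|\ge1/2$, round $u^\tau/|u^\tau|$ down to the grid. Let $\hat u$ be the resulting point with the largest $\hat f$. Draw $\lfloor(1-2\eta)N\hat u_j\rfloor$ more samples from each population $j$.
>
> The design stops early if the first $\tau$ periods would need more than $2\eta N$ samples, or if no run has $|u^\tau|\ge1/2$.

Every value of $\hat f$ used here is at a point $u\le2c$, so it can be computed from samples already drawn. Each move in step 3 raises $\hat L_\theta$ by more than $\eta\Delta$, so the running time is polynomial in $N$.

**Performance guarantee of the design.**

**Proposition 4.1.** There is a universal constant $C$ such that, for $2\le r\le H(\log N)^{1/16}$ and all $D_1,\dots,D_m$, the design has regret at most $C(H/r)^2$.

Since regret is at most $1$ and $H\ge1$, this gives the upper bound in (1).

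**Remark 4.2 (why the rate is quadratic).** The design loses only when a valuable population is held back by its cap. Caps never decrease, so this happens to any one population in only $O(H)$ periods. Moreover, step 2 withdraws budget slowly, so a marginal value can only rise slowly, although it can fall abruptly. A population that is held back in period $t$ is therefore only $O(H/t)$ above the price. The two factors multiply.

*Outline of the proof of Prop. 4.1* (details are in Appendix A). We first show that $\hat f$ gives accurate values and slopes everywhere on the grid.

**Lemma 4.3 (Estimation).** With probability at least $1-1/N$, for all $u\in G$, all $j$, and all $s=\pm\Delta$ with $u+s\mathbf e_j\in G$,
$$|\hat f(u)-\tilde f(u)|\le\eta,\qquad\Big|\frac{\hat f(u+s\mathbf e_j)-\hat f(u)}s-\partial_j\tilde f(u)\Big|\le\eta .$$

On this event the analysis is deterministic. The next two lemmas describe the runs without the early stopping rule.

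**Lemma 4.4 (Optimization).** On the event of Lemma 4.3, every run has $|u^t|\le2$ for all $t$. For every $u^*\ge0$ with $|u^*|=1$,
$$L_\theta(u^*)-L_\theta(u^\tau)\le 320H^2/\tau^2+10\eta .$$

**Lemma 4.5 (Cost).** On the same event, the caps of every run satisfy $\sum_jc_j\le2+Q(2+4\log r)$ at all times.

Lemma 4.5 shows that the first $\tau$ periods together use a negligible part of the budget. Lemma 4.4, applied at the right price, shows that the last period spends the rest almost optimally.

## 5. A matching lower bound

**Proposition 5.1.** There is a universal $c>0$ with the following property. Let $\beta\in(0,1]$, $N\ge N_0(\beta)$, $(\log N)^{1+\beta}\le m\le N^{1/4}$ and $1\le r\le H(\log N)^{\beta/100}$. Then
$$\mathcal R(r,m,N)\ge c\beta^2\min\{1,(H/r)^2\}.$$

*Outline of the proof of Prop. 5.1* (details are in Appendix B). We need one rich kind of population and a sequence of poorer kinds that imitate it up to increasing sample sizes.

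**Lemma 5.2 (Imitation).** Let $1/\log N\le\delta\le1/2$, $1\le h\le\log N$ and $\sqrt N\le n_1\le\dots\le n_h\le N$. Put $W=1024h\lceil3\log N\rceil/\delta$. There are random finitely supported distributions on $[0,1)$, called *types* $1,\dots,h$ and *rich*, such that:

(a) Each puts mass at least $1-\delta$ on a set called its *core*.

(b) The core of type $\ell$ has at most $Wn_\ell$ elements. Every element of a rich core has probability at most $2N^{-2}$.

(c) The laws of the first $\lfloor n_\ell\rfloor$ samples from type $\ell$ and from the rich type are within $1/N$ in total variation. These laws are averaged over the random distribution.

We place populations on the edges of a graph with $K$ layers, where $K$ is of order $\max\{1,r/H\}$. Half of each population is private, and is rich only along one hidden path. The other half is shared, in such a way that consecutive edges are complementary as in Example 3.4.

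Finding each edge of the path takes on the order of $H$ periods, so a design does not reach the last one. Its allocation must then taper off somewhere along the path. Even a taper spread over all $K$ layers loses order $N/K^2$ discoveries.

## 6. Populations with disjoint supports

Let $\mathcal R_{\rm disj}$ denote the minimax regret when the supports are required to be pairwise disjoint.

**Proposition 6.1.** As $N\to\infty$, uniformly over $\log N\le m\le N^{1/4}$:

(a) if $1\le r\le H/5$, then $\mathcal R_{\rm disj}(r,m,N)=1-o(1)$;

(b) if $r\ge2H+3$, then $\mathcal R_{\rm disj}(r,m,N)=O((\log N)^{-1/8})$.

The proof appears in Appendix C.

**Remark 6.2 (the cost of overlap).** With $r=\lceil kH\rceil$ periods, for a constant $k\ge5$, the regret tends to zero for disjoint populations. In the range of (1) it stays of order $1/k^2$ for general populations. With at most $H/5$ periods, every design finds only $o(N)$ elements on some instance where $N-o(N)$ are available.

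## 7. Discussion

The number of populations does not affect how accurately one can predict the yield of a moderate extrapolation, but it does affect how long it takes to find the best allocation. Each period can narrow the search by a polylogarithmic factor, which accounts for $H$. Shared elements let one search determine where the next must take place, which accounts for $1/\sqrt\epsilon$.

The results are asymptotic and worst-case. We have not optimized the constants or tested the design on data. The restriction $m\le N^{1/4}$ comes from union bounds over allocations. We also do not determine the regret for values of $r$ beyond the range in (1), where the cost of the exploratory samples eventually matters.

## References

Balkanski, E. and Singer, Y. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

Battiston, M., Favaro, S., and Teh, Y. W. Multi-armed bandit for species discovery: a Bayesian nonparametric approach. *JASA*, 2018.

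Bubeck, S., Ernst, D., and Garivier, A. Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. *JMLR*, 2013.

Camerlenghi, F., Dumitrascu, B., Ferrari, F., Engelhardt, B. E., and Favaro, S. Nonparametric Bayesian multi-armed bandits for single cell experiment design. *Annals of Applied Statistics*, 2020.

Chekuri, C. and Quanrud, K. Submodular function maximization in parallel via the multilinear relaxation. *SODA*, 2019.

Cutkosky, A. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

Good, I. J. and Toulmin, G. H. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

Li, W., Liu, P., and Vondrák, J. A polynomial lower bound on adaptive complexity of submodular maximization. *STOC*, 2020.

Luby, M. and Nisan, N. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.

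Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Nesterov, Y. and Shikhman, V. Quasi-monotone subgradient methods for nonsmooth convex minimization. *JOTA*, 2015.

Orlitsky, A., Suresh, A. T., and Wu, Y. Optimal prediction of the number of unseen species. *PNAS*, 2016.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. Batched bandit problems. *Annals of Statistics*, 2016.

Raghunathan, A., Valiant, G., and Zou, J. Estimating the unseen from multiple populations. *ICML*, 2017.

Valiant, G. and Valiant, P. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

Valiant, G. and Valiant, P. Instance optimal learning of discrete distributions. *STOC*, 2016.

Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

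## A. Proof of Lemma 3.3 and Prop. 4.1

In all the proofs, we draw an infinite sequence of samples from each population in advance. A design reads a prefix of each sequence.

*Proof of Lemma 3.3.* For an integer vector $b\ge0$ with $|b|\le N$, let $Z(b)$ be the number of distinct elements in the prefixes of lengths $b_j$. Replacing the lengths by independent $\mathrm{Poi}(b_j)$ variables gives expectation $F(b)$. Since $Z$ is $1$-Lipschitz in $\ell_1$,
$$|\mathbb EZ(b)-F(b)|\le\sum_j\sqrt{b_j}\le\sqrt{mN}.$$
Changing one sample changes $Z(b)$ by at most $1$. McDiarmid's inequality and a union bound over at most $(N+1)^m$ vectors give
$$\mathbb E\max_b|Z(b)-F(b)|=O(\sqrt{mN\log N})\le N^{2/3}.$$
Hence every design, including one that knows the populations, has expected yield within $N^{2/3}$ of $\mathbb EF(b)$. Rounding a maximizer of $F$ down to integers loses at most $m$, so $|\mathrm{OPT}-Nf^*|\le N^{2/3}+m$. ∎

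*Proof of Lemma 4.3.* Put $a(i)=(1-T)^i\mathbb P(Y\ge i)$ and $w(k)=T\sum_{i<k}a(i)$. Let $\lambda_x=N\sum_j(u_j+\sigma)D_j(x)$. Then $N\hat f(u)=\sum_xw(X_x)$, where the $X_x\sim\mathrm{Poi}(\lambda_x/T)$ are independent.

**Bias.** We follow the calculation of Orlitsky et al. (2016). The function $\Gamma(y)=\sum_i\mathbb P(Y\ge i)(-y)^i/i!$ satisfies
$$\Gamma(0)=1,\qquad \Gamma'(y)+\Gamma(y)=e^{-\rho}J_0(2\sqrt{\rho y}).$$
The Bessel function $J_0$ is bounded by $1$, so $|\Gamma(y)-e^{-y}|\le e^{-\rho}=\eta/8$ for $y\ge0$. Also,
$$\frac{d}{d\lambda}\,\mathbb E\,w(\mathrm{Poi}(\lambda/T))=\mathbb E\,a(\mathrm{Poi}(\lambda/T))=e^{-\lambda/T}\,\Gamma\big((T-1)\lambda/T\big),$$
which is therefore within $\eta/8$ of $e^{-\lambda}$. It follows that $|\partial_j\mathbb E\hat f-\partial_j\tilde f|\le\eta/8$ for all real $u\ge0$, and that $|\mathbb E\hat f-\tilde f|\le(\eta/8)(|u|+m\sigma)\le\eta/2$ on $G$.

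**Fluctuations.** We have $|a(i)|\le\mathbb E(T-1)^Y\le e^{\rho T}$. So $w$ is Lipschitz with constant $\Lambda=TN^{1/50}$. Let $X,X'$ be independent $\mathrm{Poi}(\mu)$ variables and let $|\xi|\Lambda\le1$. By symmetrization,
$$\mathbb Ee^{\xi(w(X)-\mathbb Ew(X))}\le\mathbb E\cosh\big(\xi\Lambda(X-X')\big)=e^{2\mu(\cosh(\xi\Lambda)-1)}\le e^{2\mu\xi^2\Lambda^2}.$$
Since $\sum_x\lambda_x/T\le N$, Chernoff's bound gives
$$\mathbb P\big(|\hat f(u)-\mathbb E\hat f(u)|>N^{-0.35}\big)\le2\exp\big(-N^{0.26}/(8T^2)\big).$$
As $\log|G|\le N^{1/4}\log N$, with probability at least $1-1/N$ no such deviation occurs anywhere on $G$.

**Discretization.** We have $|\partial_j^2\tilde f|\le\sum_xD_j(x)\cdot ND_j(x)e^{-N\sigma D_j(x)}\le1/\sigma$. The total error in a slope is thus at most $\eta/8+\Delta/\sigma+2N^{-0.35}/\Delta\le\eta$. ∎

*Proof of Lemma 4.4.* Write $L=L_\theta$ and $g^t=\nabla L(u^t)$, where
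$$\partial_jL(u)=\partial_j\tilde f(u)-\theta-2(|u|-1).$$
The difference quotients of $\hat L_\theta$ are within $\eta+\Delta\le2\eta$ of these derivatives. If $|u|\ge2-\Delta$, all the derivatives are below $-1/2$, so no upward move is made. Since $y^t\le u^{t-1}$, we get $|u^t|\le2$ by induction, and hence $|g^t_j|\le3$. When step 3 ends,
$$u^t_j<c_j\ \Rightarrow\ g^t_j\le3\eta,\qquad\quad u^t_j>y^t_j\ \Rightarrow\ g^t_j\ge-3\eta.\tag{2}$$

We use two facts.

**Fact 1.** Each population is promoted at most $4H$ times.

At its $k$th promotion, the cap is at least $Q^{k-1}/m$ and at most $2$. So $k\le1+\log(2m)/\log Q\le 2+2H\le4H$.

**Fact 2.** If $|u|\le2$, $\gamma\in[0,1]$ and $u'\ge(1-\gamma)u$, then $\partial_jL(u')\le\partial_jL(u)+5\gamma$.

Indeed, $\partial_j\tilde f(u)=\sum_xD_j(x)e^{-\lambda_x}$, and at $u'$ each exponent is at least $(1-\gamma)\lambda_x$. By convexity, $e^{-(1-\gamma)\lambda}\le e^{-\lambda}+\gamma$. The penalty contributes at most $2\gamma|u|\le4\gamma$ more.

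Let $S_t=t(t+1)/2$ and $z^t=S_tu^t-S_{t-1}u^{t-1}$. Steps 2 and 3 ensure that $z^t\ge0$. By concavity, $L(v)\le L(u^t)+\langle g^t,v-u^t\rangle$ for every $v\ge0$. Take $v=u^{t-1}$ with weight $S_{t-1}$ and $v=u^*$ with weight $t$, add the two inequalities, and sum over $t$. This gives
$$S_\tau\big(L(u^*)-L(u^\tau)\big)\le\sum_{t=1}^\tau t\langle g^t,u^*\rangle-\sum_{t=1}^\tau\langle g^t,z^t\rangle.\tag{3}$$

For the first sum, fix $j$. If $j$ is not promoted in period $t$, then $g_j^t\le3\eta$ by (2). Suppose it is promoted, and let $t_0<t$ be the last period in which it was not. By Fact 1, $t-t_0\le4H$. We have $u^t\ge(S_{t_0}/S_t)u^{t_0}$ and $1-S_{t_0}/S_t\le8H/t$. Fact 2 then gives
$$t\,g^t_j\le3\eta t+40H .$$
If there is no such $t_0$, then $t\le4H$, and the same bound follows from $g^t_j\le3$. Using Fact 1 again to count the promotions,
$$\sum_tt\,g^t_j\le3\eta S_\tau+160H^2 .$$
Since $|u^*|=1$, this also bounds the first sum in (3).

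For the second sum, a coordinate with $u^t_j=y^t_j$ has $z_j^t\le S_t\Delta$. By (2), $-\langle g^t,z^t\rangle\le3\eta|z^t|+3m\Delta S_t$. Now $\sum_t|z^t|=S_\tau|u^\tau|\le2S_\tau$. Also $3m\Delta\tau\le\eta$, because $\tau\le\log^2N$. So the second sum contributes at most $7\eta S_\tau$. Dividing (3) by $S_\tau\ge\tau^2/2$ proves the lemma. ∎

*Proof of Lemma 4.5.* At all times $c_j\le2/m+Q\max_tu^t_j$. Since $u^t-u^{t-1}\le z^t/S_t$ and $z^t\ge0$,
$$\sum_j\max_tu^t_j\le\sum_{t=1}^\tau\frac{|z^t|}{S_t}=|u^\tau|+\sum_{t=1}^\tau\frac{2|u^{t-1}|}{t+1}\le2+4\log r.\qquad∎$$

*Proof of Prop. 4.1.* Work on the event of Lemma 4.3. There are $O(1/\eta)$ runs. By Lemma 4.5, the clock times requested in the first $\tau$ periods sum to
$$O\Big(\frac{NQ\log\log N}{\eta T}\Big)=O\big(N(\log N)^{-3/8}(\log\log N)^2\big)\le\eta N .$$
By Kolmogorov's inequality, with probability at least $1-mN^{-1/3}$, every clock has at most $t+N^{2/3}$ arrivals by time $t$, for all $t\le N$. In that case these periods use at most $2\eta N$ samples.

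Let $u^*$ maximize $\tilde f$ over $|u|=1$, and let $\theta^*=\max_j\partial_j\tilde f(u^*)\in[0,1]$. By concavity and the optimality conditions,
$$\omega(u):=\tilde f(u^*)+\theta^*(|u|-1)-\tilde f(u)\ge0\quad\text{for all }u\ge0 .$$
Consider a run with $|\theta-\theta^*|\le\eta$, and put $s=|u^\tau|$. Lemma 4.4 gives
$$\omega(u^\tau)+(s-1)^2\le\epsilon:=320H^2/\tau^2+11\eta .$$
If $\epsilon>1/16$, the regret is trivially $O(\epsilon)$. Otherwise $|s-1|\le1/4$. Let $v=u^\tau/s$ and $\mu_x=N\sum_jv_jD_j(x)$. For $t\ge1/2$,
$$\frac{d^2}{dt^2}\,\omega(tv)\le\frac1N\sum_x\mu_x^2e^{-t\mu_x}\le\frac1{et}\le1 .$$
Taking the second difference at $t=1,\ s,\ 2s-1$, we obtain
$$\omega(v)\le2\omega(sv)-\omega((2s-1)v)+(s-1)^2\le2\epsilon .$$
Hence $\tilde f(v)\ge\tilde f(u^*)-2\epsilon\ge f^*-2\epsilon$.

Rounding $v$ costs at most $m\Delta$, and selecting by $\hat f$ costs at most $2\eta$. Passing from $\tilde f$ to $f$ costs at most $m\sigma$. The scaling and rounding in the last period cost at most $2\eta+m/N$. The excluded events have probability $o(\eta)$. By Lemma 3.3 the regret is $O(H^2/r^2+\eta)$, and $\eta\le H^2/r^2$ in the stated range of $r$. ∎

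## B. Proof of Lemma 5.2 and Prop. 5.1

*Proof of Lemma 5.2.* Let $d=\lceil3\log N\rceil$, $q_\infty=N^{-2}$ and $q_\ell=2/(Wn_\ell)$. The interval $I_\ell=[q_\infty,d/(32n_\ell)]$ contains $q_\ell$ and has length at least $d/(64n_\ell)$. For a polynomial $P$ of degree at most $d$, Markov's inequality for derivatives states that $\max_{I_\ell}|P'|\le2d^2\max_{I_\ell}|P|/|I_\ell|$. Therefore
$$|P(q_\ell)-P(q_\infty)|\le\frac{256d}W\max_{I_\ell}|P|=\frac\delta{4h}\max_{I_\ell}|P| .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\kappa_\ell$ on $I_\ell$, of norm at most $\delta/(4h)$, with $\int P\,d\kappa_\ell=P(q_\ell)-P(q_\infty)$ for all such $P$. In particular, $\kappa_\ell$ has total mass zero. Writing $[q]$ for a unit mass at $q$, set
$$\mu_\infty=[q_\infty]+\sum_k|\kappa_k|,\qquad\mu_\ell=[q_\ell]+\Big(\sum_k|\kappa_k|-\kappa_\ell\Big).$$
In each measure the second part is nonnegative and has mass at most $\delta/4$. The difference $\mu_\ell-\mu_\infty$ is supported on $I_\ell$, has norm at most $3$, and annihilates polynomials of degree at most $d$.

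For each of these measures $\mu$, draw weights from a Poisson point process of intensity $\mu(dp)/p$. Give them independent uniform labels in $[0,1)$. The core consists of the points generated by the first part of $\mu$.

Let $\mathcal E$ be the event that the core has total weight in $[2/3,2]$ and the remaining points have total weight at most $\delta/2$. All weights are at most $d/\sqrt N$, so Chernoff's bound gives $\mathbb P(\mathcal E)\ge1-N^{-2}$. We define each type by conditioning on $\mathcal E$ and normalizing, with $\mu_\infty$ giving the rich type. Properties (a) and (b) follow.

For (c), do not condition. Observe each point of weight $p$ a $\mathrm{Poi}(2n_\ell p)$ number of times, and list the observations in random order. Given the weights and its length, this list is an i.i.d. sample from the normalized weights. On $\mathcal E$, its length is at least $n_\ell$ except with probability $N^{-2}$. It therefore suffices to compare the two lists, at an extra cost of $4N^{-2}$ in total variation.

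Given its fingerprint, the list has the same law under both measures. The fingerprint entries $\phi_i$, $i\ge1$, are independent Poisson variables with means
$$\frac{2n_\ell}i\int \mathrm{poi}(2n_\ell p,\,i-1)\,\mu(dp),\qquad \mathrm{poi}(\lambda,i)=e^{-\lambda}\lambda^i/i!.$$
The total variation distance is at most the sum of the absolute differences of these means. Expand $\mathrm{poi}(\lambda,i)$ in powers of $\lambda$. The absolute values of the coefficients of $\lambda^k$ sum over $i$ to $2^k/k!$. The terms with $k\le d$ cancel, and $\lambda=2n_\ell p\le d/16$ on $I_\ell$. So the distance is at most
$$6N\sum_{k>d}\frac{(d/8)^k}{k!}\le6N\sum_{k>d}(e/8)^k\le6Ne^{-d}\le6N^{-2}.$$
Since $10N^{-2}\le1/N$, this proves (c). ∎

*Proof of Prop. 5.1.* We construct a random instance on which every design has large average regret.

**Parameters.** If $H\ge10$, take $s=1$ and $h=\lfloor H/10\rfloor$. Otherwise take $s=\lceil4/\beta\rceil$ and $h=1$. A design will be able to advance by at most $s$ layers in $h$ periods. Set
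$$K=s\lceil r/h\rceil+1,\qquad\delta=\frac1{5000K^2},\qquad A=20rK .$$
In both cases,
$$K\le(60/\beta)\max\{1,r/H\}=O_\beta\big((\log N)^{\beta/100}\big).\tag{4}$$
With $W$ as in Lemma 5.2, let
$$M=\lceil KhWA/\delta\rceil,\qquad B_0=\lceil M^{1/s}\rceil,\qquad B=B_0M^{h-1},\qquad n_\ell=\frac{ANM^{\ell-2}}B .$$

We claim that $KB^{s+1}\le m$. Since $r\le hK$, we have $M=O(h^3K^7\log N)$.

- If $H\ge10$, then $M\le(\log N)^{4.5}$, so $KB^2=KM^{2h}\le(\log N)^{10h}\le m$.
- If $H<10$, then $M\le(\log N)^{1+\beta/10}$, so $KB^{s+1}\le K2^{s+1}M^{1+\beta/4}\le(\log N)^{1+\beta}\le m$.

As $MB\le B^{s+1}\le m$, we get $\sqrt N\le n_1\le\dots\le n_h\le\delta N$. So Lemma 5.2 applies.

**The graph.** For $1\le i\le K$, the *edges* of layer $i$ are the words $(\alpha_{i-s},\dots,\alpha_i)$ over $\{1,\dots,B\}$ in which letters of index at most $0$ equal $1$. The *tail* of an edge consists of its first $s$ letters, and the *head* of its last $s$.

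Draw $\alpha_1,\dots,\alpha_K$ independently and uniformly. They define a hidden path $e_1,\dots,e_K$. Let $v_i$ be the head of $e_i$. A *rival* is an edge off the path with the same layer and tail as some $e_i$.

**The populations.** Let $\nu$ be the power of two in $(N/(2K),N/K]$. Take disjoint sets $R_0,\dots,R_K$, where $R_0$ and $R_K$ have size $\nu/2$ and the others have size $\nu$. On each of $R_1,\dots,R_{K-1}$ choose orthogonal, mean-zero, $\pm1$-valued functions $\chi_v$, one for each word $v$ of length $s$. Rows of a Hadamard matrix will do, since $B^s<\nu$.

For an edge $e$ in layer $i$, put
$$V_e=\{x\in R_{i-1}:\chi_{{\rm tail}(e)}(x)=-1\}\ \cup\ \{x\in R_i:\chi_{{\rm head}(e)}(x)=1\}.$$
The first part is all of $R_0$ if $i=1$, and the second is all of $R_K$ if $i=K$. Thus $|V_e|=\nu$, and $V_{e_1},\dots,V_{e_K}$ partition $\bigcup_iR_i$.

Population $e$ is an equal mixture of the uniform distribution on $V_e$ and an independent *private* distribution from Lemma 5.2. Each private distribution is translated to its own interval of labels, disjoint from the other intervals and from the sets $R_i$. Path edges are rich. Every other edge independently has type $\ell\in\{1,\dots,h\}$ with probability $\pi_\ell\propto M^{1-\ell}$, so that $M^{1-\ell}/2\le\pi_\ell\le M^{1-\ell}$. We pad to $m$ populations with copies of a single point mass.

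**Step 1: the design does not reach $e_K$.** Say that the design is *within stage $(i,\ell)$* if it has drawn at most $n_\ell$ samples from $e_i$ and at most $n_1$ from each later path edge. Order the stages as
$$(1,1),\dots,(1,h),\ (1+s,1),\dots,(1+s,h),\ \dots,\ (K,1).$$
Initially the design is within stage $(1,1)$. Fix a period and a stage $(i,\ell)$ other than the last. We claim that the probability of being within this stage before the period, and not within the next stage after it, is at most $2K/A+K/N$.

Consider a modified instance in which $e_i$ has type $\ell$ and the later path edges have independent types drawn from $\pi$. By Lemma 5.2(c), the instances can be coupled so that, except with probability $K/N$, they agree on:

- the first $\lfloor n_\ell\rfloor$ samples of $e_i$;
- the first $\lfloor n_1\rfloor$ samples of each later path edge;
- all samples of every other population.

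Run the design on both instances with the same private randomness. If the coupling succeeds and the original run is within stage $(i,\ell)$, the two runs have seen the same data and make the same next request. So it suffices to bound the final counts $b_e$ in the modified instance.

In that instance, condition on $\alpha_1,\dots,\alpha_{i-1}$, all types, all sample sequences and the design's randomness. This fixes $b$. By Bayes' rule, $e_i$ is uniform among the $J$ edges of type $\ell$ that have its layer and tail, and $\alpha_{i+1},\dots,\alpha_K$ remain independent and uniform. Here $J\sim1+\mathrm{Bin}(B-1,\pi_\ell)$, so $\mathbb E[1/J]\le1/(B\pi_\ell)\le2M^{\ell-1}/B$.

If $\ell<h$, this gives $\mathbb E\,b_{e_i}\le2NM^{\ell-1}/B=2n_{\ell+1}/A$. For $k>i$, the edge $e_k$ specifies both $\alpha_{k-1}$ and $\alpha_k$. It therefore equals any given edge with conditional probability at most $1/(JB)$. As $M^\ell\le B$,
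$$\mathbb E\,b_{e_k}\le\frac{2NM^{\ell-1}}{B^2}\le\frac{2N}{MB}=\frac{2n_1}A .$$

If $\ell=h$, the next stage constrains only the edges $e_k$ with $k\ge i+s$. All $s+1$ letters of such an edge have index at least $i$. It therefore equals any given edge with conditional probability at most $1/(JB^s)$, and
$$\mathbb E\,b_{e_k}\le\frac{2N}{B_0B^s}\le\frac{2N}{B_0^sB}\le\frac{2n_1}A .$$

In both cases, Markov's inequality and a union bound over the path prove the claim. There are $h\lceil r/h\rceil\ge r$ transitions before stage $(K,1)$, and every stage implies $b_{e_K}\le n_1$. Summing over the $r$ periods,
$$\mathbb P(b_{e_K}>n_1)\le2rK/A+rK/N=1/10+o(1).$$

The cores of the rivals have expected total size at most $KB\sum_\ell\pi_\ell Wn_\ell\le KhWAN/M\le\delta N$. So with probability at least $3/4$,
$$b_{e_K}\le\delta N,\quad\text{and the rivals' cores contain at most }10\delta N\text{ elements.}\tag{5}$$

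**Step 2: any such allocation loses order $N/K^2$.** Put $\lambda_0=N/(2K\nu)\in[1/2,1)$, $w_0=e^{-\lambda_0}$ and $P=K\nu(1-w_0)$. Giving $N/K$ samples to each path edge yields $P$ from the shared elements. By Lemma 5.2(a,b), it yields at least $(1-\delta)(1-1/N)N/2$ from the private ones. Therefore
$$Nf^*\ge P+N/2-\delta N-1.\tag{6}$$

To bound $F(b)$ from above, define $g=-1$ on $R_0$, $g=\chi_{v_i}$ on $R_i$ for $1\le i<K$, and $g=0$ on $R_K$. Then $\sum_xg(x)=-\nu/2$. By orthogonality, an edge $e$ in layer $i$ satisfies
$$\sum_{x\in V_e}g(x)=\frac\nu2\Big(\mathbf 1\{i<K,\ {\rm head}(e)={\rm head}(e_i)\}-\mathbf 1\{{\rm tail}(e)={\rm tail}(e_i)\}\Big).$$
This is negative only for the rivals and for $e_K$.

For every $w>0$ we have the tangent bound
$$1-e^{-\lambda}\le\psi(w)+w\lambda,\qquad\psi(w)=1-w+w\log w,$$
with equality at $w=e^{-\lambda}$. Apply it to each shared element $x$, with
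$$\lambda_x=\sum_{e:\,x\in V_e}\frac{b_e}{2\nu},\qquad w_x=w_0-\zeta g(x),\qquad\zeta=\frac1{16K}.$$
We have $w_x\ge1/4$, $\psi'(w_0)=-\lambda_0$, and $\psi''\le4$ on $[1/4,\infty)$. Hence
$$\sum_x\psi(w_x)\le K\nu\psi(w_0)-\frac{\zeta\lambda_0\nu}2+2\zeta^2K\nu\le K\nu\psi(w_0)-\frac N{128K^2}.$$
Writing $b_{\rm riv}$ for the total number of samples from rivals, we also have
$$\sum_xw_x\lambda_x\le\frac{w_0N}2+\frac\zeta4(b_{\rm riv}+b_{e_K}).$$
The main terms add up to $K\nu\psi(w_0)+w_0N/2=P$.

The private elements of a rival $e$ contribute at most the size of its core plus $\delta b_e/2\le b_e/4$. Those of any other edge contribute at most $b_e/2$. Under (5), the private total is thus at most $N/2-b_{\rm riv}/4+10\delta N$. The padding contributes at most $1$. Since $\zeta\le1$, adding these bounds gives
$$F(b)\le P+\frac N2-\frac N{128K^2}+11\delta N+1 .$$

Comparing with (6), we find $f^*-f(b/N)\ge1/(200K^2)$ on the event (5). The difference is always nonnegative. By Lemma 3.3, the average regret is at least $1/(300K^2)$, and (4) completes the proof. ∎

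## C. Proof of Prop. 6.1

*Proof of (a).* Fix $\delta\in(0,1/2]$. Take $h=r$ and $W$ as in Lemma 5.2, and put
$$A=r/\delta,\qquad M=\lceil rWA/\delta\rceil,\qquad n_0=0,\qquad n_{\ell+1}=AN/M^{r-\ell}\quad(0\le\ell<r).$$
For large $N$ we have $M=O_\delta(r^3\log N)\le(\log N)^4$, so $2M^r\le(\log N)^{5r}\le m$. Also $n_1\ge\sqrt N$ and $n_r\le\delta N$, so Lemma 5.2 applies.

Take one rich population $j^*$, and $M^{r-\ell}$ populations of type $\ell$ for each $1\le\ell<r$. The remaining populations, at least $M^r$ of them, are point masses, which we call type $0$. Order the populations at random and give them disjoint supports.

If $j^*$ is changed to type $\ell$, then given all the types and samples it is uniform among at least $M^{r-\ell}$ populations. It then receives at most $N/M^{r-\ell}=n_{\ell+1}/A$ samples in expectation. Couple the two instances as in Step 1 of Appendix B. The probability that $j^*$ has at most $n_\ell$ samples after period $\ell$, and more than $n_{\ell+1}$ after period $\ell+1$, is at most $1/A+1/N$. Hence $\mathbb E\,b_{j^*}\le n_r+rN(1/A+1/N)\le2\delta N+r$.

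The cores of types $1,\dots,r-1$ contain at most $rWAN/M\le\delta N$ elements in total. Elements outside the cores contribute at most $\delta N$ to $F(b)$, and the point masses at most $m$. So $\mathbb Ef(b/N)\le4\delta+o(1)$. Sampling only $j^*$ shows that $f^*\ge1-\delta-o(1)$. Apply Lemma 3.3 and let $\delta\to0$. ∎

*Proof of (b).* With disjoint supports, both $\tilde f$ and $\hat f$ are sums of functions of single coordinates. We use the design of Section 4, with one run for each $\theta\in\eta\mathbb Z\cap[-2\eta,1+2\eta]$, and replace steps 2 and 3 by the following rule. While $|u|<1$ and some $j$ has $u_j<c_j$ and $\hat f(u+\Delta\mathbf e_j)-\hat f(u)\ge\theta\Delta$, increase $u_j$ by $\Delta$.

A coordinate that stops below its cap never moves again. Any other coordinate has cap at least $1$ in period $\lceil2H\rceil+1$. After that period, each run is therefore either *full*, meaning $|u|=1$, or has all its estimated forward slopes below $\theta$. The caps of a run sum to at most $2+Q$, so the cost bound in the proof of Prop. 4.1 still applies.

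Work on the event of Lemma 4.3. The run with the smallest price is full, and the run with the largest is not. Choose $\theta$ such that its output $v$ is full and the output $v'$ for $\theta+\eta$ is not. Choose $\hat u$ with $v'\le\hat u\le\max(v,v')$ and $|\hat u|=1$.

The derivative $\partial_j\tilde f$ is a decreasing function of coordinate $j$ alone. Lemma 4.3 therefore gives $\partial_j\tilde f(\hat u)\le\theta+2\eta$ for all $j$, and $\partial_j\tilde f(\hat u)\ge\theta-\eta$ whenever $\hat u_j>0$. By concavity, $\tilde f(u)-\tilde f(\hat u)\le3\eta$ for all $u\ge0$ with $|u|=1$. Spending the last period on $\hat u$ as before gives regret $O(\eta)$ in $\lceil2H\rceil+2\le2H+3$ periods. ∎
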